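# CONVERGENCE OF MEDIAN-INTERPOLATING SUBDIVISION OF HIGH DEGREE AND ARITY AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the triadic median-interpolating subdivision scheme of Donoho and Yu [*SIAM J. Math. Anal.*, 31 (2000), pp. 1030–1061] converges for all bounded data in every sufficiently large even degree, and that its limits are continuously differentiable. The same holds for each fixed arity $b\ge3$. In these degrees the inverse pyramid transform converges for all summable detail coefficients and depends continuously on them. For any given $0<\alpha<4/3$ and large enough degree, the decay of the coefficients characterizes the Hölder–Zygmund space $C^\alpha$. The proof replaces the median conditions by inequalities at points whose mean displacement from the midpoints is asymptotically at most $1/3$. The dyadic scheme is not covered, and the threshold on the degree is not computed.

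**Key words.** median, polynomial interpolation, nonlinear subdivision, nonlinear pyramid transforms, Hölder regularity, nonuniform sampling

**AMS subject classifications.** 41A05, 65D05, 65D10, 65T60

## 1. Introduction.

The pyramid transform of Donoho and Yu [3] records the medians of a signal on triadic intervals and predicts each level from the preceding one. A polynomial of degree $2L$ is fitted to $2L+1$ consecutive medians, and its medians on the three central subintervals serve as predictions. Goodman and Yu [5] showed that the fit is well posed in every degree, and Pang and Yu [9] extended this to all continuous M-estimators. Well-posedness, however, concerns a single step. As is pointed out in [9, section 5], it does not tell us whether the reconstruction converges after the coefficients have been altered. The simplest alteration sets all details to zero, and the question is then whether the underlying subdivision scheme converges.

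For quadratic polynomials the answer is known. Convergence was proved in [3], Oswald [8] improved the regularity estimates and treated the dyadic analogue, and Xie and Yu [11] showed that the critical Hölder exponent of the triadic scheme is $1$. Stability in the quadratic case was established by Harizanov and Oswald [6]. These analyses use explicit formulas for the interpolant and its proximity to the linear midpoint interpolant. To our knowledge, convergence for arbitrary data has not been proved in any degree above three.

We prove convergence, with $C^1$ limits, for all but finitely many $L$, for the triadic scheme and for each higher arity. No smallness or monotonicity of the data is assumed. Instead of comparing the scheme with a linear one, we use the fact that equality of two medians forces an inequality between the two functions at some point. On the refined grid a coarse interpolant has few critical points, and this allows the points to be chosen fairly close to the midpoints *on average*. The role of this average is suggested by Avdonin's version [1] of Kadec's theorem [7]. Combining it with a second count of critical points, we show that the mismatch between neighboring interpolants gains a negative power of $L$.

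The main estimate is Theorem 2.1. Its proof occupies sections 2–4, and section 5 derives the consequences for the pyramid transform. The argument does not reach the dyadic scheme used in [9]; the reason is explained at the end.

## 2. Medians and interpolation nodes.

For a continuous function $f$ on a compact interval $I$, the median $\operatorname{med}(f|I)$ is the unique number $m$ such that each of $\{f>m\}$ and $\{f<m\}$ occupies at most half of $I$. If $f$ is monotone, this is its midpoint value. We use three facts from [9, Corollary 2.4 and Theorem 3.1]; see also [5].

- The median is nonexpansive in the uniform norm.
- Two functions with the same median on $I$ agree at an interior point of $I$.
- The map from the space $\Pi_n$ of polynomials of degree at most $n$ to their medians on $n+1$ nonoverlapping intervals is a homeomorphism onto $\mathbb R^{n+1}$.

Let $I_k:=[k-\frac12,k+\frac12]$. Given a real sequence $y$, let $P_k\in\Pi_{2L}$ be determined by $\operatorname{med}(P_k|I_l)=y_l$ for $|l-k|\le L$. Fix an integer $b\ge3$ and put $\phi(t):=b(t+\frac12)-\frac12$ and $\hat n:=\lfloor n/b\rfloor$, so that $I_n\subset\phi(I_{\hat n})$. The subdivision operator is
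$$(Sy)_n:=\operatorname{med}(P_{\hat n}\circ\phi^{-1}\,|\,I_n).$$
It is homogeneous, and for $b=3$ it is the operator of [3]. We write $\Delta^2$ for the second difference and $\|\cdot\|$ for the supremum norm.

**THEOREM 2.1.** *Let $b\ge3$ and $1<\gamma<4/3$. There is $L_0(b,\gamma)$ such that the following holds for $L\ge L_0$. If $y^0,d^1,d^2,\ldots\in l^\infty(\mathbb Z)$ and $y^j=Sy^{j-1}+d^j$, then*
$$\|\Delta^2y^j\|\le C_{b,L}\Big(b^{-\gamma j}\|\Delta^2y^0\|+\sum_{l=1}^jb^{-\gamma(j-l)}\|d^l\|\Big).$$

Until the end of section 4, $L$ is large and
$$R:=\lceil\sqrt L\log L\rceil,\qquad H:=\lceil\log^3L\rceil .$$
The letters $C,c$ denote positive constants independent of $L$ and of the data, which may change from line to line. We write $X\lesssim Y$ for $X\le CY$, $X\asymp Y$ for $X\lesssim Y\lesssim X$, and
$$X\lessapprox Y\quad\text{for}\quad X\le C(\log L)^C\,Y.$$
The letter $\nu$ stands for a bound of the form $C\exp(-c\log^2L)$, so it absorbs powers of $L$.

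### 2.1. Replacing a median by a point value.

For $t\in I_k$ let $\varrho(t):=\frac12-|t-k|$. The following lemma applies to every $I_k$ by translation.

**LEMMA 2.2.** *Let $g,q\in C^2(I_0)$ satisfy $|g''|,|q''|\le B$, and suppose that their medians differ by at most $J$, where $J>0$. Put $s:=J+\sqrt{JB}$. For $\sigma=\pm1$, call $t\in I_0$ $\sigma$-admissible if*
$$\max\{\sigma(q-g)(t),\,J\}\le20\,s\,\varrho(t).\tag{2.1}$$

(a) *Some point is admissible for both signs.*

(b) *If $\sigma g'\ge-J$ on $I_0$, then some $t\ge0$ is $\sigma$-admissible. If $\sigma g'\le J$ on $I_0$, then some $t\le0$ is $\sigma$-admissible.*

*Proof.* Put $\varrho_0:=J/(10s)$, so that $\varrho_0\le1/10$ and $\varrho_0B\le s/10$. By symmetry it suffices in (b) to prove the first assertion for $\sigma=1$; in that case replace $g$ by $g+Jt$. In both parts, add constants so that both medians vanish. These operations change $D:=q-g$ by at most $2J$. For (a) it is therefore enough to find $t$ such that either $\varrho(t)\ge\varrho_0$ and $D(t)=0$, or $|t|\le1/3$ and $|D(t)|\le s$. For (b) the corresponding upper bounds on $D(t)$ suffice. Note that if $g$ or $q$ is not monotone, then it has a critical point and is $B$-Lipschitz.

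(a) If both functions are monotone, then $D(0)=0$. Otherwise we may assume that $g$ is $B$-Lipschitz and, changing both signs if necessary, that $D>0$ on $\{\varrho\ge\varrho_0\}$. Let $\mu$ be the minimum of $D$ on $[-\frac13,\frac13]$. This interval contains a point where $g\ge0$. It also contains a point where $q\le0$, and hence $g\le-\mu$. So $-\mu<g<0$ on a subset of it of measure at least $\mu/B$, and $q>0$ on that subset. Moreover $q>0$ on $\{g\ge0,\ \varrho\ge\varrho_0\}$, which has measure at least $\frac12-2\varrho_0$. It follows that $\mu\le2\varrho_0B\le s$.

(b) Now $g$ is nondecreasing and $g(0)=0$. We may assume that $D>0$, and thus $q>0$, on $[0,\frac12-\varrho_0]$. Then $q$ is not monotone, and $q\le0$ somewhere in $[-2\varrho_0,0]$. Hence $D(0)=q(0)\le2\varrho_0B\le s$. ∎

### 2.2. Interpolation at displaced integers.

The size of polynomials will be measured against
$$E(z):=(L!)^{-2}\prod_{|k|\le L}\max(1,|z-k|).$$
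This function is even, $E(0)=1$, and $E(z')\le L^CE(z)$ for $|z-z'|\le2$. Also
$$\frac{E(k+1)}{E(k)}=\frac{L+k+1}{L-k}\ge e^{k/L},\qquad0\le k<L.\tag{2.2}$$
Euler's product for the sine, together with Stirling's formula when $|z|\ge L/2$, gives
$$E(z)\lesssim e^{\pi|\operatorname{Im}z|+C|z|^2/L}\quad(z\in\mathbb C),\qquad E(z)\asymp e^{\pi|\operatorname{Im}z|+\operatorname{Re}(z^2)/L}\quad(|z|\le10R).\tag{2.3}$$
In particular, $E(k)\gtrsim\exp(\log^2L)$ for $R<|k|\le L$.

A *node system* consists of points $t_k=k+\delta_k\in\operatorname{int}I_k$, $|k|\le L$. We extend its *displacement* $\delta$ by zero and define
$$W(z):=\frac{\prod_{|k|\le L}(z-t_k)}{(L!)^2},\qquad\ell_k(z):=\frac{W(z)}{W'(t_k)(z-t_k)},\qquad h(z)=h_\delta(z):=\sum_{|k-z|\ge1}\operatorname{Re}\frac{\delta_k}{k-z}.$$
Then $|h|\le\log L+O(1)$, and $h$ changes by $O(1)$ over bounded distances. Expanding $\log|1+\delta_k/(k-z)|$, we find
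$$|W(z)|\asymp E(z)e^{h(z)}\prod_{|k-z|<1,\ |k|\le L}|z-t_k|.\tag{2.4}$$
Consequently,
$$|W'(t_k)|\gtrsim E(t_k)e^{h(k)}\varrho(t_k),\qquad|\ell_k(z)|\lesssim\frac{E(z)\,e^{h(z)-h(k)}}{E(t_k)\,\varrho(t_k)\,(1+|z-k|)}.\tag{2.5}$$

In the next definitions $K$ ranges over the finite intervals of $\mathbb Z$. A sequence $e$ with $\|e\|\le1$ is *slight* if $|\sum_Ke_k|\lesssim H+|K|/\log L$. A sequence $\delta$ with $\|\delta\|\le\frac12$ is *balanced* if
$$\Big|\sum_{k\in K}\delta_k\Big|\le\frac{|K|}3+O\Big(H+\frac{|K|}{\log L}\Big).$$
Both properties survive restriction to an interval. If $\|e\|\le1$, $0\le a\le1$, and $|\sum_Ke_k|\le a|K|+O(H)$ for all $K$, then summation by parts beyond distance $H$ from $n$ gives
$$\Big|\sum_{0<|k-n|\le r}\frac{e_k}{k-n}\Big|\le2a\log r+O(\log H).\tag{2.6}$$

For nonnegative sequences $s$, let
$$\|s\|_p:=\sup_{|K|=R}\Big(\frac1R\sum_{k\in K}s_k^p\Big)^{1/p}.$$
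To a balanced sequence $\delta$ we attach
$$\omega_r(n):=\exp\sum_{0<|k-n|\le r}\frac{\delta_k}{k-n},\qquad Ts(n):=\sum_r\omega_r(n)\Big(\frac1r\sum_{|k-n|\le r}s_k^3\Big)^{1/3}.$$
Here and below, $\sum_r$ runs over the powers of two in $[1,8R]$. Part (a) of the next lemma adapts Zygmund's proof of the exponential integrability of conjugate functions [4, Chapter III].

**LEMMA 2.3.** *Let $\delta$ be balanced.*

(a) *If $\delta$ has $O(L)$ nonzero entries and $h=h_\delta$, then for $n\in\mathbb Z$, $1\le r\le L$, and $0\le\eta\le r$,*
$$\sum_{|k-n|\le r}\exp\Big(\pm\tfrac32\big[h(k+i\eta)-h(n+ir)\big]\Big)\lessapprox r.$$

(b) $\|Ts\|_{3/2}\lessapprox\|s\|_3$.

(c) *Let $\delta'$ be the displacement of a node system. Suppose that $\delta'-\delta$ is slight on $[-2R,2R]$ and that $\sum_{|k|>2R}|\delta'_k/k|\lesssim1$. Then, with $h=h_{\delta'}$ and $|n|\le R$,*
$$\sum_{|k|\le R}\frac{s_k\,e^{h(n)-h(k)}}{1+|n-k|}\lessapprox Ts(n),\qquad\sum_{|k|\le R}s_ke^{-h(k)}\lessapprox R\|s\|_3 .$$

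*Proof.* (a) Let $\Psi(z):=\sum\delta_k/(k-z)$. For $\operatorname{Im}z\ge1$ we have $\operatorname{Re}\Psi=h$ and $|\Psi'|\lesssim1/\operatorname{Im}z$. Writing the Poisson kernel as a superposition of indicators of intervals, we obtain
$$|\operatorname{Im}\Psi(z)|\le\frac\pi3+O\Big(\frac1{\log L}+\frac H{\operatorname{Im}z}\Big).$$
Take $p:=\frac32-C/\log L$ with $C$ large. On $\operatorname{Im}z\ge H^2$ the bounded harmonic function $U:=\operatorname{Re}e^{\pm p\Psi}$ then lies between $c\,e^{\pm ph}/\log L$ and $e^{\pm ph}$. Poisson's formula yields
$$\int_{|x-n|\le2r}U\big(x+i(\eta+H^2)\big)\,dx\lesssim r\,U\big(n+i(\eta+H^2+r)\big).$$
Lowering the two heights to $\eta$ and $r$ changes $h$ by $O(\log H)$. Since $|h|\lesssim\log L$, replacing $p$ by $\frac32$ costs a constant factor.

(b) For finitely supported $\delta$, termwise comparison gives
$$\log\omega_r(n)=h(n)-h(n+ir)+O(1).\tag{2.7}$$
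Let $|K|=r$. Truncate $\delta$ at distance $r$ from $K$, which does not affect $\omega_r$ on $K$. Since $h(n+ir)$ varies by $O(1)$ on $K$, part (a) gives $\sum_K\omega_r^{3/2}\lessapprox r$. The $\frac32$-power of the $r$th term of $Ts$, summed over $K$, is therefore $\lessapprox(r\sum_{K^*}s_k^3)^{1/2}$, where $K^*$ is the $r$-neighborhood of $K$. Cover an interval of length $R$ by $O(R/r)$ such $K$ and apply the Cauchy–Schwarz inequality. There are only $O(\log L)$ values of $r$.

(c) Deleting the entries $\delta'_k$ with $|k|>2R$ changes $h$ by $O(1)$ on $[-R,R]$ and leaves a balanced sequence. After this deletion $h(iR)=O(1)$, and (2.6) and (2.7) give
$$e^{h(n)-h(n+ir)}\lessapprox\omega_r(n),\qquad|n|\le R,\quad1\le r\le8R.\tag{2.8}$$
Split the first sum dyadically according to $|n-k|$. Both estimates now follow from (a) and Hölder's inequality with exponents $3$ and $\frac32$. ∎

### 2.3. Counting zeros.

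We need a local bound for the density of zeros with the sharp constant.

**LEMMA 2.4.** *Let $0<\kappa\le1$, and let $F$ be entire with $|F(x+i\eta)|\le L^Ce^{\kappa\pi|\eta|}$ for $|x-x_0|\le2H$ and $|\eta|\le\log^2L$. Let $Z$ be a collection of zeros of $F$, multiplicities allowed. Suppose that each $\zeta\in Z$ is within distance $2$ of a point $x_\zeta\in[x_0,x_0+H]$ with $|F(x_\zeta)|\ge L^{-C}$. Then $\#Z\le\kappa H+O(H/\log L)$.*

*Proof.* Put $r:=\log^2L$ and $\psi(t):=\log^+(r/(|t|+2))$. Jensen's formula on the circle of radius $r$ about $x_\zeta$ gives
$$\sum_{\zeta'\in Z}\psi(x_\zeta-x_{\zeta'})\le2\kappa r+C\log L.$$
By convexity on $(0,\infty)$, we have $\psi(t)=\int(u-|t|)_+\,d\mu(u)$ for a positive measure $\mu$ on $(0,r]$, with $\int u^2d\mu=\int\psi=2r-O(\log r)$. By the Cauchy–Schwarz inequality,
$$\sum_{\zeta,\zeta'}(u-|x_\zeta-x_{\zeta'}|)_+=\int\big(\#\{\zeta:x_\zeta\in[t,t+u]\}\big)^2dt\ge\frac{(u\,\#Z)^2}{H+r}.$$
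Hence $\#Z\,(2r-O(\log r))\le(H+r)(2\kappa r+C\log L)$. ∎

## 3. Median interpolants of high degree.

In this section $\|\Delta^2y\|$ is bounded by a fixed power of $L$, on which the constants may depend. Let $A_k$ be the affine function with $A_k(k)=y_k$ and $A_k(k+1)=y_{k+1}$. We first bound a single interpolant and show that, far from the center, its median conditions mostly act as midpoint conditions.

**PROPOSITION 3.1.** (a) *$|P_0-A_0|\le L^CE$ on $\mathbb C$.*

(b) *There is a set $X\subset\{k:R<|k|\le L\}$ with $\sum_X1/|k|\lesssim1$ such that $|(P_0-A_0)(k)|\le\nu E(k)$ for all other $k$ with $R<|k|\le L$.*

*Proof.* Put $D:=P_0-A_0$ and $M:=\sup_{\mathbb C}|D|/E<\infty$. For $|k|\le L$ we have $|y_k-A_0(k)|\le L^C$, and Cauchy's estimate gives $|P_0''|\le L^CME(k)$ on $I_k$. Lemma 2.2(a) supplies a node system with
$$|D(t_k)|\le L^C(1+\sqrt M)\sqrt{E(k)}\,\varrho(t_k).$$
Lagrange's formula and (2.5) then give $M\le L^C(1+\sqrt M)$, which proves (a).

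Put $\theta:=\exp(-\frac1{10}\log^2L)$. The same bounds show that
$$|D-WV|\le\theta^4E,\qquad\text{where}\quad V(z):=\sum_{|j|\le R}\frac{D(t_j)}{W'(t_j)(z-t_j)},$$
and that $|V|\le L^C$ on $I_k$ for $|k|\ge R+2$. Let $a$ be the slope of $A_0$. We place $k$ in $X$ if $|k|=R+1$, or if $|V|=\theta^2$ somewhere on $I_k$, or if $\theta^4E(k)\le|a|\le E(k)/\theta$. Since $V$ is rational of degree at most $2R+1$ and vanishes at infinity, the first two conditions select $O(R)$ indices. By (2.2), the indices selected by the third satisfy $\sum|k|/L\lesssim\log^2L$, and hence $\sum1/|k|\lesssim LR^{-2}\log^2L\le1$. Thus $\sum_X1/|k|\lesssim1$.

Let $k\notin X$. If $|a|>E(k)/\theta$, then $P_0$ is monotone on $I_k$ by (a), so $P_0(k)=y_k$ and $|D(k)|\le L^C$. If $|V|<\theta^2$ on $I_k$, the assertion is immediate. In the remaining case $V$ has constant sign on $I_k$, and on that interval
$$|P_0-y_k-WV|\le3\theta^4E(k)L^C,\qquad|WV|(t)\ge L^{-C}\theta^2E(k)\,|t-t_k|\,\varrho(t).$$
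So $P_0-y_k$ has the sign of $WV$ wherever $|t-t_k|$ and $\varrho(t)$ both exceed $\sqrt\theta$. This sign changes only at $t_k$, and $P_0-y_k$ has median zero. Therefore $|t_k-k|\le3\sqrt\theta$, and (2.4) gives $|D(k)|\le\nu E(k)$. ∎

We turn to the difference of two neighboring interpolants. The gain $\varepsilon$ in part (b) below is what eventually produces a contraction.

**PROPOSITION 3.2.** *There is a constant $0<\varepsilon<\frac12$ with the following property. Let $w:=P_1-P_0$, and let $\lambda\ge1/L$ be such that the coefficient of $z^{2L}$ in $w$ has modulus at most $\lambda/(L!)^2$. Then, for $z=x+i\eta$,*

(a) $\displaystyle|w(z)|\lesssim\frac{\lambda E(z)}{L+|\eta|}\Big(1+\frac R{1+|\eta|}\Big)$ *if $|x|\le2$;*

(b) $|w(z)|\lessapprox\lambda L^{-1/2-\varepsilon}$ *if $|x|\le H$ and $|\eta|\le1$.*

*Proof.* The polynomials $P_0$ and $P_1$ have equal medians on $I_k$ for $-L<k\le L$, so $w$ has a zero $t_k=k+\delta_k$ inside each of these intervals. With $t_{-L}:=-L$ it follows that
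$$w(z)=\lambda_0W(z)/(z+L),\qquad|\lambda_0|\le\lambda.$$
If $|\lambda_0|\le L^{-3}$, both assertions follow from (2.4) and $e^h\lesssim L$. We assume from now on that $|\lambda_0|>L^{-3}$.

*Step 1.* Apply Proposition 3.1(b) to $P_0$ and to $P_1$. Outside the two exceptional sets we get $|w(k)|\le\nu E(k)$ for $R+1<|k|<L$, and hence $|\delta_k|\le\nu$ by (2.4). Thus $\sum_{|k|>R}|\delta_k/k|\lesssim1$, and these indices contribute $O(1)$ to $h(z)$ when $|x|\le H$. The other indices contribute at most $\log(1+R/(1+|\eta|))+O(1)$. This proves (a).

For a small constant $\varepsilon_0\le1/10$, call $k$ *extreme* if $\delta_k>\frac12-\varepsilon_0$. We shall show that a block $K\subset[-R,R]$ of $H$ consecutive integers contains at most $3H/4$ extreme indices. The mirror image of the argument treats $\delta_k<-\frac12+\varepsilon_0$. Then $|\sum_K\delta_k|\le(\frac12-\frac{\varepsilon_0}4)H$, and (2.6) gives $e^{h(z)}\lessapprox R^{1-\varepsilon_0/2}$ in the range of (b). This proves (b) with $\varepsilon=\varepsilon_0/4$.

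Fix $k_0\in K$ and put $E_0:=E(k_0)$. By (2.3), $E(z)\asymp E_0e^{\pi|\eta|}$ for $|z-k_0|\le20H$.

*Step 2.* Let $k\in K$ be extreme, and put $\mu:=|\lambda_0|E(k)e^{h(k)}/L\ge L^{-C}E_0$. By (2.4), $|w|\asymp\mu$ on $[k-\frac13,k+\frac13]$, while $|w|\lesssim\varepsilon_0\mu$ on $U:=[t_k,k+\frac12]$. Let $p:=P_0-y_k$ and $m:=\max_{I_k}|p'|$. Both $p$ and $p+w$ have median zero on $I_k$. Changing both signs if necessary, assume that $w>0$ on $I_k\setminus U$.

As in the proof of Lemma 2.2(a), $p$ takes a value $\ge0$ and a value $\le-c\mu$ on $[k-\frac13,k+\frac13]$. Hence $p$ has a zero there, $m\gtrsim\mu$, and the subset $\{p<0<p+w\}$ of $I_k$ has measure $\gtrsim\mu/m$. Since
$$\operatorname{meas}\{p\ge0\}\ge\tfrac12\ge\operatorname{meas}\{p+w>0\},$$
the subset $\{p+w\le0\le p\}$ also has measure $\gtrsim\mu/m$. It lies in $U$, and $0\le p\lesssim\varepsilon_0\mu$ on it. Either $p'$ vanishes in $U$ or $p$ is monotone on $U$. In both cases we conclude that
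$$\min_U|p|\lesssim\varepsilon_0m,\qquad\min_U|p'|\lesssim\varepsilon_0m,\tag{3.1}$$
with constants independent of $\varepsilon_0$.

*Step 3.* Call $k$ *$M$-regular* if $\max_{|z-k|\le1}|P_0'|\le M\max_{I_k}|P_0'|$. If $\varepsilon_0$ is small in terms of $M$, then for every extreme $M$-regular $k$ the derivative $P_0'$ has at least two zeros in the rectangle
$$-0.4<x-k<0.6,\qquad|\eta|<0.1.\tag{3.2}$$
Indeed, suppose that there were counterexamples with $\varepsilon_0\to0$. A subsequence of the functions $p(k+\cdot)/m$ would converge locally uniformly in the unit disk to a nonconstant function $p_*$. This function is real on the real axis and has a zero in $[-\frac13,\frac13]$. By (3.1), $p_*(\frac12)=p_*'(\frac12)=0$. Rolle's theorem gives another zero of $p_*'$ in $(-\frac13,\frac12)$, and Hurwitz's theorem gives a contradiction.

*Step 4.* Suppose that $K$ contains an extreme index. We show that all but $H/5$ indices of $K$ are $M$-regular, with $M$ independent of $\varepsilon_0$.

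At the extreme index, (3.1) gives $m\le2\max_{I_k}|P_0''|$ once $\varepsilon_0$ is small. By Proposition 3.1(a), the function $F:=P_0'/E_0$ therefore satisfies $|F(z)|\le L^Ce^{\pi|\eta|}$ for $|z-k_0|\le10H$. Also $|F(x_1)|\ge L^{-C}$ for some $x_1\in I_k$. By Jensen's formula, $F$ has $O(H)$ zeros $\zeta$ with $|\zeta-x_1|\le4H$. Landau's lemma [10, section 3.9] gives
$$\frac{F'(z)}{F(z)}=\sum_\zeta\frac1{z-\zeta}+O(1),\qquad|z-x_1|\le2H.$$
By the weak type $(1,1)$ inequality for the Hilbert transform of measures [4, Chapter III], the set of real points where this sum exceeds $M_1$ in modulus has measure $O(H/M_1)$. Moreover, $\sum_{k\in K}\sum_\zeta(1+|k-\zeta|)^{-2}\lesssim H$. For a large constant $M_1$, all but $H/5$ indices $k\in K$ thus satisfy
$$\sum_\zeta(1+|k-\zeta|)^{-2}\le M_1\qquad\text{and}\qquad|F'/F|\le M_1\ \text{ on at least half of }I_k.$$

For such $k$ write $F=\Pi F_1$, where $\Pi$ is the monic polynomial formed from the zeros with $|\zeta-k|\le2$. Its degree is at most $9M_1$. Some point of the above half of $I_k$ is at distance at least $1/(100M_1)$ from these zeros, so $F_1'/F_1$ is bounded there in terms of $M_1$. The function $F_1'/F_1$ varies by $O(M_1)$ on the disk $|z-k|\le1$. Hence $|F_1|$ is constant on this disk up to a bounded factor. Equivalence of norms on polynomials of bounded degree shows that $k$ is $M$-regular with $M=M(M_1)$.

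*Step 5.* Fix this $M$, and then choose $\varepsilon_0$ as in Step 3. The rectangles (3.2) are disjoint, and $\max_{I_k}|F|\ge L^{-C}$ for extreme $k$. Lemma 2.4 with $\kappa=1$ shows that at most $H/2+O(H/\log L)$ indices are both extreme and $M$-regular. Adding $H/5$ gives the required bound $3H/4$. ∎

## 4. Contraction of the subdivision operator.

For a sequence $y$ with bounded second differences, define
$$B_k:=\max_{I_k}|P_k''|,\qquad\beta:=\|B\|_{3/2},$$
$$J:=\sup_k\ \sup\{|P_{k+1}(z)-P_k(z)|:\ |\operatorname{Re}z-k|\le H,\ |\operatorname{Im}z|\le1\},$$
and put $N(y):=\beta+L^\varepsilon J$. On $I_{k-1}\cup I_k\cup I_{k+1}$ we have $|P_k''|\lesssim\|B\|+J$. Comparing $P_k$ with a tangent line gives the first of the bounds
$$\|\Delta^2y\|\lesssim R^{2/3}\beta+J,\qquad N(y)\le L^C\|\Delta^2y\|.\tag{4.1}$$
The second follows from Proposition 3.1(a) and homogeneity. In view of (4.1), Theorem 2.1 is obtained by iterating the following result.

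**THEOREM 4.1.** *Let $b\ge3$. For all sufficiently large $L$ and all $y,d\in l^\infty(\mathbb Z)$,*
$$N(Sy+d)\le\big(b^{-4/3}+L^{-\varepsilon/5}\big)N(y)+L\|d\|.$$

*Proof.* By homogeneity we may assume that $\|\Delta^2y\|+\|d\|=1$, since the case where this sum vanishes is trivial. Put $\tilde y:=Sy+d$. Let $Q_n$ be its interpolants, and let $\tilde\beta$ and $\tilde J$ be the corresponding quantities.

*Step 1: A single function representing the coarse level.* Let $g_j:=P_j\circ\phi^{-1}$ and
$$G:=\sum_{j\in\mathbb Z}\chi_jg_j,\qquad\chi_j(z):=\frac1{\sqrt{\pi H}}\int_{\phi(I_j)}e^{-(z-t)^2/H}\,dt .$$
Note that $\sum\chi_j=1$. Let $z=x+i\eta$ with $|x-n|\le2$ and $|\eta|\le2H$, and put $l:=|j-\hat n|$. Then
$$|\chi_j(z)|\lesssim H^{-1/2}e^{(\eta^2-cl^2)/H},\qquad|g_j-A_{\hat n}\circ\phi^{-1}|(z)\le L^C(1+l)^2e^{\pi|\eta|/b+Cl^2/L},$$
by Proposition 3.1(a) and (2.3). The Gaussian decay makes the series converge on every compact set, so $G$ is entire. Summing these bounds and using $b\ge3$ and Cauchy's estimate, we get
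$$|G''(x+i\eta)|\le L^Ce^{\pi|\eta|/3+\eta^2/H},\qquad x\in\mathbb R,\quad|\eta|\le H.\tag{4.2}$$

For $|\eta|\le1$ we have $|g_j-g_{\hat n}|\le HJ$ when $l\le H/2$, and the remaining terms contribute at most $\nu$ to $G-g_{\hat n}$. With $J_1:=C(HJ+1/L)+\|d\|$ it follows that
$$|\operatorname{med}(G|I_n)-\tilde y_n|\le J_1,\qquad\max_{I_n}|G''|\le b^{-2}B_{\hat n}+J_1,\qquad L^{-1}\le J_1\le L^C.\tag{4.3}$$
We also record that $\|(B_{\hat n})_n\|_{3/2}\le b^{2/3}\beta$.

In particular $|\tilde y_n-G(n)|\le L^C$, so $\|\Delta^2\tilde y\|\le L^C$ and section 3 applies to $\tilde y$. For $|n-m|\le R$, the function $Q_m-G$ is bounded by $L^CE(n-m)$ on $|z-n|\le2$. Truncating its Taylor series at degree $C\log L$ and applying Markov's inequality gives
$$\max_{I_n}|(Q_m-G)''|\lessapprox\max_{I_n}|Q_m-G|+E(n-m)/L.\tag{4.4}$$
Only these properties of $G$ are used below. We may therefore write each estimate for the center $m=0$ and apply it at every center.

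*Step 2: Lagrange interpolation almost reproduces $G$.* Consider a node system such that
$$\frac1{E(k)\varrho(t_k)}\le\nu,\qquad R<|k|\le L.\tag{4.5}$$
Let $\lambda_0/(L!)^2$ be the coefficient of $z^{2L}$ in $Q_0$. We claim that, for real $|x|\le R+1$,
$$(Q_0-G)(x)=\sum_k(Q_0-G)(t_k)\,\ell_k(x)+O(\nu E(x)),\qquad\lambda_0=\sum_k\frac{(Q_0-G)(t_k)}{W'(t_k)}+O(\nu).\tag{4.6}$$
Lagrange's formula is exact for $Q_0$ and for affine functions, so we may subtract from $G$ its tangent at $0$. Integrate $G(z)/(W(z)(z-x))$ and $G(z)/W(z)$ around a rectangle with horizontal sides $\operatorname{Im}z=\pm H$. Place its vertical sides within $\frac14$ of $\pm2R$ and at distance at least $\frac14$ from the nodes. On this contour, (2.3), (2.4), and (4.2) give
$$|G/W|\le L^C\exp\big(-|\operatorname{Im}z|-(\operatorname{Re}z)^2/L\big)\le\nu .$$
The terms $G(t_k)/W'(t_k)$ belonging to nodes outside the rectangle are $O(\nu)$ by (2.5) and (4.5). The residue theorem now proves (4.6).

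*Step 3: Balanced admissible nodes.* Let $J_1\le J'\le L^C$, and for each $k\in\mathbb Z$ let $q_k$ be a polynomial with $\operatorname{med}(q_k|I_k)=\tilde y_k$. Lemma 2.2 applies to $G$ and $q_k$ on $I_k$, with $J'$ in place of $J$ and with
$$s_k:=J'+\Big(J'\max_{I_k}\big(|G''|+|q_k''|\big)\Big)^{1/2}.$$
We say that a point of $I_k$ has *type $\pm$* if it is admissible for the sign $\sigma_k=\pm(-1)^k$. Let $t_k^0$ have both types. We claim that there are points $t_k^\pm=k+\delta_k^\pm$ of type $\pm$ such that $\delta^+$ is balanced and $\delta^+-\delta^-$ is slight.

Partition $\mathbb Z$ into blocks of $H$ integers, and fix a block and a type. Call $k$ *rising* if $\sigma_kG'(\xi_k)>J'$ for some $\xi_k\in I_k$. If $k$ and $k+1$ are both rising, then $G'$ has a zero in $(\xi_k,\xi_{k+1})$, and different pairs give different zeros. If there is such a zero, integration of (4.2) shows that Lemma 2.4 applies to $G'$ with $\kappa=\frac13$. The block therefore contains at most $H/3+O(H/\log L)$ such pairs. On the other hand, any $n$ indices in the block include at least $2n-H-1$ consecutive pairs. Hence at most $2\Theta$ indices are rising, where
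$$\Theta:=H/3+CH/\log L.$$
At every other index, Lemma 2.2(b) provides a point of the given type with displacement $\le0$.

If $|\sum(t_k^0-k)|\le\Theta$ on the block, take $t_k^\pm=t_k^0$. Suppose that the sum exceeds $\Theta$. For each type, replace the points $t_k^0$ at nonrising indices, one at a time, by points with displacement $\le0$. Each replacement changes the sum by at most $1$, and after all of them the sum would be at most $\Theta$. We can thus stop with a sum in $[\Theta-1,\Theta]$. A sum below $-\Theta$ is treated symmetrically. In every case, the block sums of $\delta^+$ and $\delta^-$ have modulus at most $\Theta$ and differ by at most $1$. This proves the claim. From now on $T$ and $\omega_r$ refer to $\delta^+$.

These points are used as follows. Let $|n|\le R$ and $x\in I_n$, and take $t_n:=t_n^0$. For $k\ne n$ the sign of $\ell_k(x)$ is that of $(-1)^{L-k}(n-k)W(x)$, and the sign of $W(x)$ is already determined by $t_n$. Given $\sigma=\pm1$, we can therefore use one of the families $t^\pm$ on $[-2R,n)$ and the other on $(n,2R]$ so that
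$$\sigma\,(q_k-G)(t_k)\,\ell_k(x)\le20\,s_k\,\varrho(t_k)\,|\ell_k(x)|,\qquad|k|\le2R.\tag{4.7}$$
On $[-2R,2R]$, the displacement of these *mixed nodes* differs from $\delta^+$ by a slight sequence.

*Step 4: The new mismatch.* Apply Step 3 with $J'=J_1$, taking $q_k=Q_0$ for $|k|\le L$ and $q_k=Q_k$ otherwise. Let $X$ be the set given by Proposition 3.1(b) for $Q_0$. For $2R<|k|\le L$, complete the mixed nodes by $t_k:=t_k^0$ if $k\in X$ and by $t_k:=k$ otherwise. The hypotheses of Lemma 2.3(c) then hold. Since $s_k\le L^C\sqrt{E(k)}$, condition (4.5) follows from (2.1).

For $|k|\le R$ put
$$u_k:=\max_{I_k}|Q_0-G|/E(k),\qquad s'_k:=s_k/E(k),$$
and extend both sequences by zero. Multiply the first identity in (4.6) by $\sigma$. The terms with $|k|>R$ are bounded above by $\nu E(x)$, either by admissibility or by Proposition 3.1(b). To the remaining terms we apply (4.7), (2.5), and Lemma 2.3(c). Since $\sigma$ is arbitrary, we obtain $u\lessapprox Ts'+\nu$.

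By (4.3) and (4.4), $s'_k\lessapprox J_1+\sqrt{J_1(B_{\hat k}+u_k)}$. Lemma 2.3(b) therefore yields
$$\|u\|_{3/2}\lessapprox\|s'\|_3+\nu\lessapprox J_1+\sqrt{J_1\big(\beta+\|u\|_{3/2}\big)}.$$
Solving this inequality, we find
$$\|u\|_{3/2}+\|s'\|_3\lessapprox\tau:=J_1+\sqrt{J_1\beta}.$$

Now use the second identity in (4.6) twice, once with the nodes $t^+$ and once with the nodes $t^-$ on $[-2R,2R]$, keeping the same outer nodes. The signs of $W'(t_k)$ alternate, so one choice bounds $\lambda_0$ from above and the other from below. By (2.5) and Lemma 2.3(c), $|\lambda_0|\lessapprox R\tau$.

This holds at every center. Hence Proposition 3.2 applies to every difference $w_l:=Q_l-Q_{l-1}$ with $\lambda\lessapprox R\tau$. In particular,
$$\tilde J\lessapprox L^{-\varepsilon}\tau,\tag{4.8}$$
and so $\tilde J\le\tau$ for large $L$.

*Step 5: The new interpolants on their own intervals.* Put $v_n:=\max_{I_n}|Q_n-G|\le L^C$. The operator $T$ of Step 4 depends on the center, so that step does not give the required bound on $\|v\|_{3/2}$. We apply Step 3 again, this time with $J'=\tau$ and $q_k=Q_k$ for all $k$. This gives one operator $T$ for all centers, and
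$$\tau\le s_k\lessapprox\tau+\sqrt{\tau(B_{\hat k}+v_k)}.\tag{4.9}$$
We claim that $v\lessapprox Ts$, and we verify this at $n=0$.

Let $x\in I_0$. Use mixed nodes on $[-2R,2R]$ and midpoints elsewhere. Their displacement is balanced, and (4.5) holds because $s_k\le L^C$. In (4.6) write $Q_0-G=(Q_k-G)-(Q_k-Q_0)$. As in Step 4, the first part, multiplied by $\sigma$, contributes $\lessapprox Ts(0)+\nu$.

In the second part we treat $k>0$, the case $k<0$ being symmetric. We have
$$\sum_{k=1}^L(Q_k-Q_0)(t_k)\,\ell_k(x)=\sum_{l=1}^L\ \sum_{k=l}^Lw_l(t_k)\,\ell_k(x).$$
Choose $\xi_l=l\pm\frac14$ with $|\xi_l-t_l|\ge\frac14$. The rational function
$$\frac{w_l(z)\,W(x)}{W(z)(x-z)}$$
is $O(|z|^{-2})$ at infinity and has residue $w_l(t_k)\ell_k(x)$ at $t_k$. Apart from the term $k=l$, which may have to be added, the inner sum is thus a constant multiple of its integral along $\operatorname{Re}z=\xi_l$. For $l\le R$ we have $|w_l(t_l)|\le\tilde J\le\tau\le20s_l\varrho(t_l)$, and for $l>R$ we have (4.5). So the added terms again total $\lessapprox Ts(0)+\nu$.

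To estimate the integrals, let $z=\xi_l+i\eta$. For $L<k\le L+l$,
$$|z-l+k|^2-|z-k|^2=(2k-l)(2\xi_l-l)\ge(L+2)\,l/2.$$
Consequently,
$$\frac{E(z-l)}{E(z)}=\prod_{k=L+1}^{L+l}\frac{\max(1,|z-k|)}{|z-l+k|}\le\exp\Big(-\frac{cLl^2}{(L+|\eta|)^2}\Big)\lesssim\min\Big(1,\frac{L+|\eta|}{l\sqrt L}\Big).$$
Also $E(z-l+1)\asymp E(z-l)$. By Proposition 3.2(a) and (2.4), the sum of the moduli of the integrals is
$$\lessapprox\tau\sum_{l=1}^L\int_0^\infty\Gamma(l,\eta)\,\frac{e^{h(0)-h(l+i\eta)}}{l+\eta}\,d\eta,\tag{4.10}$$
where
$$\Gamma(l,\eta):=R\Big(1+\frac R{1+\eta}\Big)\min\Big(\frac1{L+\eta},\frac1{l\sqrt L}\Big).$$

Where $l,\eta\le4R$ we have $\Gamma\lessapprox1/(1+\eta)$. Split this region according to $r/2<\max(l,\eta)\le r$, with $r$ a power of two. Lemma 2.3(a) and (2.8) give
$$\sum_{l\le r}e^{h(0)-h(l+i\eta)}\lessapprox r\,\omega_r(0),\qquad0\le\eta\le r.$$
This region therefore contributes $\lessapprox\tau\sum_r\omega_r(0)$ to (4.10).

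Elsewhere $h(l+i\eta)=O(1)$, and $e^{h(0)}\lessapprox\sum_r\omega_r(0)$ by (2.8). There are three ranges:

- For $\eta\le R$ we have $l>4R$ and $\Gamma\lessapprox R/((1+\eta)l)$.
- For $R\le\eta\le L^2$ we have $\Gamma\lessapprox1/l$.
- For $\eta\ge L^2$ we have $\Gamma\lesssim R/\eta$.

In each range $\sum_l\int\Gamma\,d\eta/(l+\eta)\lessapprox1$.

Since $s_k\ge\tau\ge1/L$, both $\tau\sum_r\omega_r(0)$ and $\nu$ are $\lesssim Ts(0)$. The claim follows. Lemma 2.3(b) and (4.9) now give $\|v\|_{3/2}\lessapprox\tau+\sqrt{\tau(\beta+\|v\|_{3/2})}$, and hence
$$\|v\|_{3/2}\lessapprox\tau+\sqrt{\tau\beta}.\tag{4.11}$$

*Step 6: Conclusion.* Put $N':=N(y)+L^\varepsilon\|d\|$. By the normalization and (4.1),
$$L^{-1}\lesssim L^{-1}\big(R^{2/3}\beta+J+\|d\|\big).$$
Hence $J_1\lessapprox L^{-\varepsilon}N'$ and $\tau\lessapprox L^{-\varepsilon/2}N'$. From (4.3), (4.4), and (4.11), and from (4.8), we obtain
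$$\tilde\beta-b^{-4/3}\beta\lessapprox L^{-\varepsilon/4}N',\qquad L^\varepsilon\tilde J\lessapprox L^{-\varepsilon/2}N'.$$
Adding these inequalities proves the theorem for large $L$. ∎

## 5. Convergence of the pyramid transform.

Let $I_{j,k}:=b^{-j}[k,k+1]$. The *pyramid transform* of a bounded continuous function $f$ consists of $m^0$ and the details $d^j(f):=m^j-Sm^{j-1}$, where $m^j_k:=\operatorname{med}(f|I_{j,k})$.

Conversely, given arbitrary coefficients $\mathbf c=(y^0,d^1,d^2,\ldots)$, put $y^j:=Sy^{j-1}+d^j$, and let $f_j$ be the step function equal to $y^j_k$ on $b^{-j}[k,k+1)$. We set
$$|\mathbf c|:=\|y^0\|+\sum_{j\ge1}\|d^j\|.$$
For $0<\alpha<2$, let $C^\alpha$ be the space of bounded continuous functions whose second differences with step $t$ are uniformly $O(t^\alpha)$. For $\alpha\ne1$ this is the usual Hölder space [2, Chapter 2].

**THEOREM 5.1.** *Let $b\ge3$, $1<\gamma<4/3$, $L\ge L_0(b,\gamma)$, and $0<\alpha<\gamma$.*

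(a) *If $|\mathbf c|<\infty$, then $f_j$ converges uniformly to a continuous function $f_{\mathbf c}$ with $\|f_{\mathbf c}\|\le C_{b,L}|\mathbf c|$. The map $\mathbf c\mapsto f_{\mathbf c}$ is continuous in these norms.*

(b) *If moreover $\|d^j\|=O(b^{-\alpha j})$, then $f_{\mathbf c}\in C^\alpha$. In particular, the subdivision scheme converges for all bounded data, and its limits are continuously differentiable.*

(c) *A bounded continuous function $f$ belongs to $C^\alpha$ if and only if $\|d^j(f)\|=O(b^{-\alpha j})$.*

*Proof.* Constants may now depend on $L$. Proposition 3.1(a) and homogeneity give
$$|(Sy)_n-A_{\hat n}(\phi^{-1}(n))|\le C\|\Delta^2y\|.\tag{5.1}$$
Let $F_j$ be the piecewise linear function with value $y^j_k$ at the midpoint of $I_{j,k}$. By (5.1),
$$\|F_{j+1}-F_j\|\le C\|\Delta^2y^j\|+\|d^{j+1}\|.$$
Theorem 2.1 shows that $F_j$ converges uniformly to a function $f_{\mathbf c}$, and that
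$$\|f_{\mathbf c}-F_j\|\le C\Big(b^{-\gamma j}\|y^0\|+\sum_{l\ge1}\min\big(1,b^{-\gamma(j-l)}\big)\|d^l\|\Big).\tag{5.2}$$
The limit is uniformly continuous, so $f_j$ also converges to it uniformly. The case $j=0$ gives the bound on $\|f_{\mathbf c}\|$.

The right side of (5.2) is a seminorm of $\mathbf c$ that is at most $C|\mathbf c|$ and tends to zero as $j\to\infty$. Each $F_j$ depends continuously on $\mathbf c$, because $S$ is given by finitely many continuous local rules and is therefore uniformly continuous on bounded sets. These two facts imply the continuity asserted in (a).

Under the hypothesis of (b), both $\|\Delta^2y^j\|$ and $\|f_{\mathbf c}-F_j\|$ are $O(b^{-\alpha j})$. For $b^{-j-1}<t\le b^{-j}$, the second differences of $F_j$ with step $t$ are $O(\|\Delta^2y^j\|)$. Hence $f_{\mathbf c}\in C^\alpha$. For the subdivision scheme, take $d^j=0$ and $\alpha>1$.

For (c), suppose first that the details decay as stated. Reconstruction from the transform of $f$ gives $y^j=m^j$, so $f_j\to f$ pointwise and (b) applies. Conversely, let $f\in C^\alpha$. By Whitney's theorem [2], $f$ is within $O(b^{-\alpha j})$ of an affine function on any three consecutive intervals of level $j$. Thus $\|\Delta^2m^j\|=O(b^{-\alpha j})$. By (5.1) and nonexpansiveness, both $(Sm^j)_n$ and $m_n^{j+1}$ are within $O(b^{-\alpha j})$ of the same midpoint value of that affine function. ∎

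**Discussion.** The restriction $b\ge3$ enters through the count in Step 3 of Theorem 4.1, which bounds the mean displacement of the nodes by $(1+1/b)/4$. For $b=3$ this is $1/3$, and the resulting weights have integrability exponent $3/2$. The square root in Lemma 2.2 converts this exponent into its conjugate $3$, so the estimates close exactly. For $b=2$ the count gives $3/8$, and they do not close. The dyadic scheme therefore remains open, as do the degrees below the threshold, apart from the cases cited in section 1. The threshold obtained here involves a compactness argument and is not intended for numerical use. We do not claim that $4/3$ is the optimal exponent, and Theorem 5.1(a) asserts continuity of the reconstruction, not Lipschitz continuity. Finally, Lemma 2.2(b) relies on the midpoint property of the median, so the other M-estimators of [9] would require a substitute for it.

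## REFERENCES

[1] S. A. AVDONIN, *On the question of Riesz bases of exponential functions in $L^2$*, Vestnik Leningrad. Univ., 13 (1974), pp. 5–12.

[2] R. A. DEVORE AND G. G. LORENTZ, *Constructive Approximation*, Springer-Verlag, Berlin, 1993.

[3] D. L. DONOHO AND T. P.-Y. YU, *Nonlinear pyramid transforms based on median-interpolation*, SIAM J. Math. Anal., 31 (2000), pp. 1030–1061.

[4] J. B. GARNETT, *Bounded Analytic Functions*, Academic Press, New York, 1981.

[5] T. N. T. GOODMAN AND T. P.-Y. YU, *Interpolation of medians*, Adv. Comput. Math., 11 (1999), pp. 1–10.

[6] S. HARIZANOV AND P. OSWALD, *Stability of nonlinear subdivision and multiscale transforms*, Constr. Approx., 31 (2010), pp. 359–393.

[7] M. I. KADEC, *The exact value of the Paley–Wiener constant*, Soviet Math. Dokl., 5 (1964), pp. 559–561.

[8] P. OSWALD, *Smoothness of nonlinear median-interpolation subdivision*, Adv. Comput. Math., 20 (2004), pp. 401–423.

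[9] J.-S. PANG AND T. P.-Y. YU, *Continuous M-estimators and their interpolation by polynomials*, SIAM J. Numer. Anal., 42 (2004), pp. 997–1017.

[10] E. C. TITCHMARSH, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, Oxford, 1986.

[11] G. XIE AND T. P.-Y. YU, *Smoothness analysis of nonlinear subdivision schemes of homogeneous and affine invariant type*, Constr. Approx., 22 (2005), pp. 219–254.
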